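# Scheduling Subset Tests for the Worst Starting Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous test schedule is an infinite sequence of subsets of a set of prioritized elements. Its cost at time $t$ is the weighted sum, or the weighted maximum, of the times needed from $t$ to cover the elements. We study schedules whose cost is low at *every* starting time.

For the sum, the approximation ratios known for this objective were logarithmic. We give a deterministic polynomial-time scheduler of cost $2\,\mathrm{opt}+O(\mathrm{opt}^{26/27})$, when priorities sum to 1, and a $(6+\varepsilon)$-approximation for every fixed $\varepsilon>0$. The leading factor 2 is optimal unless P = NP. Both results follow from a derandomization of memoryless schedules. It holds simultaneously in all windows longer than a constant that depends only on the accuracy.

We also determine the overhead of handling every starting time. If a schedule has cost at most $V$ from a $\delta$ fraction of the times, then another schedule has cost $O(V\log(2/\delta))$ from all times. This is tight for every $\delta$, for the sum, the maximum, and all $\ell_r$ norms. The logarithmic gap between one-time and continuous testing is one endpoint of this tradeoff. At the other endpoint, the time-average and worst-time optima agree up to a constant factor.

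## 1 Introduction

In test scheduling we are given a set $E$ of $n$ elements with priorities $p_e$, and a family $\mathcal S$ of $m$ subsets of $E$, called tests. One test is invoked per step, and a failed element is detected by the next test that contains it. The $\mathrm{SUM}_e$ objectives charge the weighted sum of the detection times, and the $\mathrm{MAX}_e$ objectives charge their weighted maximum. The model describes probing for silent network failures [4] and, with singleton tests, broadcast and maintenance scheduling [2].

The problem depends on what is assumed about the time of the failure. If it is known, we have *one-time* testing. The $\mathrm{SUM}_e$ version is then min-sum set cover, whose approximation threshold is 4 (Feige, Lovász and Tetali [7]). If it is uniformly random, we minimize a time average. Cohen et al. [4] obtained ratio $2+\varepsilon$ for this $\mathrm{SUM}_e$ objective from *memoryless* schedules, which draw tests independently from a fixed distribution. Kadota et al. [8] proved a similar factor 2 for the average age of information.

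This paper concerns the third case, in which an adversary picks the time. For $\mathrm{MAX}_e$, Cohen, Kaplan and Mansour [5] gave ratio $O(\log^2 n)$. This was improved to $O(\log n)$ [3, 11], which matches the hardness of set cover. For $\mathrm{SUM}_e$, the objective is called $\mathsf M_t\mathsf E_e$ in [4, 5]. The best guarantees we know of in the literature are logarithmic, either in $n$ [5] or in the number of tests containing an element [4]. Both bound the larger objective $\mathsf E_e\mathsf M_t$, which charges each element for its own worst time. Cohen, Kaplan and Mansour also showed that continuous testing costs at most a logarithmic factor more than one-time testing, and that this is tight.

Repeating a sample of a memoryless schedule does not remove the logarithm. The period $N$ may have to grow with $n$, and an element covered with probability $1/2$ per step is missed about $\log_2N$ times in a row somewhere in the sample. Repairing such a stretch changes the longer windows that contain it, so all time scales must be controlled together.

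**Contributions:** We show that one deterministic schedule can emulate a memoryless schedule from every starting time (Section 3). Suppose the memoryless schedule covers $e$ with probability $Q_e$ per step. In our schedule, every window of length $k\ge k_0$ misses priority at most $\sum_e p_e\exp(-(1-\varepsilon)Q_ek)$. The threshold $k_0$ is polynomial in $1/\varepsilon$ and independent of the instance. For $\mathsf M_t\mathsf E_e$ this gives ratio $6+\varepsilon$ on all instances, and ratio $2+o(1)$ as the optimum grows. The latter is best possible unless P = NP. More generally, the asymptotic threshold for the $\ell_r$ norm is $((r+1)!)^{1/r}$ for every fixed integer $r\ge1$.

We then place one-time and continuous testing on a common scale (Section 4). Passing from a $\delta$ fraction of the starting times to all of them costs a factor $\Theta(\log(2/\delta))$ in the worst case, independently of $n$ and $m$. A one-time schedule of length $L$ corresponds to $\delta=1/L$. The upper bound is a statement about sequences, and it applies to any detection rule for which extra tests do no harm (Section 5).

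We have not optimized constants or exponents. We obtain no new bound for $\mathsf E_e\mathsf M_t$.

## 2 Preliminaries

Priorities are positive and sum to 1, and every element belongs to some test. We write $p(U)=\sum_{e\in U}p_e$. For a schedule $\sigma$, the *window* $\sigma[t;k]$ is the word $\sigma_t\cdots\sigma_{t+k-1}$. The *cover time* $T(e,t|\sigma)$ is the least $k\ge1$ such that a test in $\sigma[t;k]$ contains $e$. The cost at time $t$ is

$$C_r(t|\sigma)=\Big(\sum_e p_eT(e,t|\sigma)^r\Big)^{1/r}\quad(1\le r<\infty),\qquad C_\infty(t|\sigma)=\max_e p_eT(e,t|\sigma).$$

### 2.1 One-time and continuous objectives

The worst-time optimum is $\mathrm{opt}_r=\inf_\sigma\sup_t C_r(t|\sigma)$. In the notation of [4, 5], $\mathrm{opt}_1$ is $\mathrm{opt}_D\text{-}\mathsf M_t\mathsf E_e$ and $\mathrm{opt}_\infty$ is $\mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t$.

Our schedules are periodic, and algorithms output one period. This does not affect $\mathrm{opt}_r$. Indeed, bounded cost bounds all cover times by some $H$, and we may cycle between two occurrences of the same window of length $H$.

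For $0<\delta\le1$, let $\mathrm{opt}_r(\delta)$ be the infimum of the $V$ for which some periodic schedule has cost at most $V$ from at least a $\delta$ fraction of the times. Then $\mathrm{opt}_r(1)=\mathrm{opt}_r$. If an optimal one-time schedule has length $L$, repeating it shows that $\mathrm{opt}_r(\delta)$ equals the one-time optimum for all $\delta\le1/L$.

### 2.2 Memoryless schedules

For a distribution $q$ on tests, put $Q_e=\sum_{s\ni e}q_s$. For finite $r$, define

$$M_r=\min_q\Big(\sum_e p_eQ_e^{-r}\Big)^{1/r}.$$

This is a convex program, and $1\le M_r\le m$. The value $M_1$ is the memoryless $\mathrm{SUM}_e$ optimum. The case $r=1$ of the next lemma is in [4].

**Lemma 1.** *For $1\le r<\infty$, $M_r\le(r+1)^{1/r}\,\mathrm{opt}_r$.*

*Proof.* Let $q$ be the test frequencies of a periodic schedule. The fraction of times with $T(e,t)\le y$ is at most $Q_ey$. So the time average of $T(e,t)^r$ is at least
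$$\int_0^{1/Q_e}ry^{r-1}(1-Q_ey)\,dy=\frac{Q_e^{-r}}{r+1}.$$
Multiply by $p_e$ and sum over $e$. □

## 3 $\mathrm{SUM}_e$ schedulers

**Theorem 1.** *Given an instance, a rational distribution $q$ on tests, and a positive integer $1/\varepsilon$, we can deterministically compute a periodic schedule $\sigma$ such that*

$$p\big(\{e: T(e,t|\sigma)>k\}\big)\le\sum_e p_e\exp\big(-(1-\varepsilon)Q_ek\big)\tag{1}$$

*for every time $t$ and every integer $k\ge k_0$. Here $k_0=O(\varepsilon^{-26})$ is a positive integer depending only on $\varepsilon$. The running time is polynomial in the input size and $1/\varepsilon$.*

We treat windows as agents competing for the next test. Short windows tolerate little error, so the error of an agent must not depend on how many longer windows there are. We first give a selection rule with this property.

### 3.1 Selecting a test

There are agents $1,\dots,A$. In each round, agent $i$ presents a reward function $f_i:\mathcal S\to[0,\infty)$ with $\sum_sq_sf_i(s)\ge1$. We select one test $s$, and agent $i$ receives $f_i(s)$. The functions may depend on earlier selections, and no upper bound on them is assumed.

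Algorithm 1 compares each agent with an aggregate of all later agents. Each comparison uses online gradient descent [13]. Chains of two-expert combiners appear in Kapralov and Panigrahy [9]. We truncate at every link of the chain to handle unbounded rewards.

**Algorithm 1** One round of selection

The state is $\alpha_1,\dots,\alpha_A$, initially 0. Let $\varepsilon_i=\varepsilon/(5i^2)$.

1. Let $g_{A+1}$ be the constant function 1.
2. For $i=A,\dots,1$, set
$$\hat f_i=\min(f_i,1/\varepsilon_i),\qquad \hat g_i=\min(g_{i+1},1/\varepsilon_i),\qquad g_i=\alpha_i\hat f_i+(1-\alpha_i)\hat g_i .$$
3. Select a test $s$ maximizing $g_1(s)$.
4. Replace each $\alpha_i$ by the multiple of $\varepsilon_i^4$ in $[0,1]$ nearest to $\alpha_i-\varepsilon_i^3\big(\hat f_i(s)-\hat g_i(s)\big)$.

The rounding in step 4 keeps all bit lengths polynomial.

**Lemma 2.** *In any $\ell$ consecutive rounds, agent $i$ receives at least $(1-\varepsilon)\ell-B_i$, where $B_i=63\,i^7/\varepsilon^3$.*

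*Proof.* Note that $\sum_i\varepsilon_i\le\varepsilon/3$. Fix a round. Form a measure $\mu$ on tests by adding to $q$, for each $i$, mass $\varepsilon_i$ at a maximizer of $\hat f_i$ and mass $\varepsilon_i$ at a maximizer of $\hat g_i$.

We have $\int\hat f_i\,d\mu\ge1$: either $\hat f_i=f_i$, or $\max\hat f_i=1/\varepsilon_i$ and the added mass alone contributes 1. In the same way, $\int g_{i+1}\,d\mu\ge1$ implies $\int\hat g_i\,d\mu\ge1$, and hence $\int g_i\,d\mu\ge1$. By downward induction, $\int g_1\,d\mu\ge1$. The mass of $\mu$ is at most $1+2\varepsilon/3$, so the selected test satisfies

$$g_1(s)\ge1-2\varepsilon/3.\tag{2}$$

Next fix $i$. Let $\Delta=\hat f_i(s)-\hat g_i(s)$, so $|\Delta|\le1/\varepsilon_i$, and let $\alpha_i'$ be the updated state. Take $z\in\{0,1\}$. Projection onto $[0,1]$ does not increase the distance to $z$, and rounding adds at most $\varepsilon_i^4$ to its square. Therefore

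$$(\alpha_i'-z)^2\le(\alpha_i-z)^2-2\varepsilon_i^3(\alpha_i-z)\Delta+2\varepsilon_i^4 .$$

The product $(\alpha_i-z)\Delta$ equals $g_i(s)-\hat f_i(s)$ for $z=1$ and $g_i(s)-\hat g_i(s)$ for $z=0$. Summing over the $\ell$ rounds gives

$$\min\Big(\sum\hat f_i(s),\ \sum\hat g_i(s)\Big)\ge\sum g_i(s)-\varepsilon_i\ell-\frac1{2\varepsilon_i^3}.$$

Apply this at links $1,\dots,i$, using (2), $g_{j+1}\ge\hat g_j$ and $f_i\ge\hat f_i$. The reward of agent $i$ is at least $(1-\varepsilon)\ell-\sum_{j\le i}125j^6/(2\varepsilon^3)$. □

### 3.2 Constructing the schedule

*Proof of Theorem 1.* It suffices to prove (1) with $1-6\varepsilon$ in place of $1-\varepsilon$, for an integer $D=1/\varepsilon\ge6$. Replace $q$ by its mixture with weight $\varepsilon$ on the uniform distribution. Each $Q_e$ retains at least $1-\varepsilon$ of its value, and now $Q_e\ge\varepsilon/m$.

Let $h_0$ be least with $2^{h_0}\ge cD^{25}$, where $c$ is a large absolute constant. Let $h_1\ge h_0$ be least with $2^{h_1}>2m\lceil\log_2(1/\min_ep_e)\rceil$. The period is $N=4D\,2^{h_1}$.

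For $h_0\le h\le h_1$, a *standard interval* of level $h$ is an interval $[a2^h,(a+d)2^h)$, taken modulo $N$, with integers $a$ and $D\le d\le2D$. We will ensure that the tests in each standard interval of length $\ell$ miss priority at most

$$\sum_ep_e\exp\big(-(1-3\varepsilon)Q_e\ell\big).\tag{3}$$

*Tasks.* Fix a standard interval $I$ of level $h$ and length $\ell$. The elements with $Q_e\le\varepsilon/\ell$ form its *slow* class. Partition the remaining elements into classes
$$E_b=\{e\text{ not slow}:(1-\varepsilon)^{b+1}<Q_e\le(1-\varepsilon)^b\},\qquad b\ge0 .$$
There are $O(D\log(D\ell))=O(Dh)$ nonempty classes. A *task* consists of a standard interval and one of its nonempty classes.

We run Algorithm 1 for rounds $0,\dots,N-1$. Each task occupies one or two intervals of rounds, which we call its *pieces*. A round lies in $\sum_{d=D}^{2D}d\le3D^2$ standard intervals of level $h$. Greedy interval coloring therefore assigns the level-$h$ pieces to $O(D^3h)$ agents so that each agent has disjoint pieces. An idle agent presents the constant function 1.

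Number the agents by increasing level. An agent of level $h$ has index $i=O(D^3h^2)$, so $B_i=O(D^{24}h^{14})$. Since $D^{24}\le(2^h/c)^{24/25}$ and $h^{14}=O(2^{h/25})$, a large enough $c$ gives $2B_i\le2^h\le\varepsilon\ell$. By Lemma 2, each task receives total reward at least $(1-2\varepsilon)\ell$ over its pieces.

*Rewards.* For a task, let $U$ be the set of elements in its class not yet covered by tests selected in rounds of its interval.

For the class $E_b$, put $\rho=(1-\varepsilon)^{b+1}$. While $U\ne\emptyset$, present
$$f(s)=\frac{p(U\cap s)}{\rho\,p(U)},$$
whose $q$-mean is at least 1. Once $U$ is empty, present 1. Selecting $s$ multiplies $p(U)$ by $1-\rho f(s)\le\exp(-\rho f(s))$. Hence at the end
$$p(U)\le p(E_b)\exp\big(-(1-2\varepsilon)\rho\ell\big)\le\sum_{e\in E_b}p_e\exp\big(-(1-3\varepsilon)Q_e\ell\big).$$

For the slow class, put $\phi=\sum_{e\text{ slow}}p_eQ_e$. While the covered priority in this class is at most $\ell\phi$, present
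$$f(s)=\frac{p(U\cap s)}{(1-\varepsilon)\phi},$$
and afterwards present 1. The $q$-mean is at least 1, because covered elements account for at most $(\varepsilon/\ell)\ell\phi$ of $\phi$. At the end, the covered priority is at least $(1-\varepsilon)(1-2\varepsilon)\ell\phi$. So
$$p(U)\le\sum_{e\text{ slow}}p_e\big(1-(1-3\varepsilon)Q_e\ell\big).$$
Summing over the classes proves (3).

*Arbitrary windows.* At level $h_1$ the bound (3) is smaller than $\min_ep_e$, so those intervals cover all elements. Put $k_0=(D+1)2^{h_0}=O(D^{26})$. For a window of length $k\ge k_0$, choose $h$ with $(D+1)2^h\le k<(D+1)2^{h+1}$.

If $h>h_1$, the window contains a standard interval of level $h_1$ and misses nothing. Otherwise it contains one of level $h$ with $d=\lfloor k/2^h\rfloor-1\in[D,2D]$, whose length is at least $(1-2\varepsilon)k$. The theorem follows from (3) and $(1-\varepsilon)(1-2\varepsilon)(1-3\varepsilon)\ge1-6\varepsilon$. □

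### 3.3 Approximation ratios

For an integer $r\ge1$, let $\gamma_r=((r+1)!)^{1/r}$. In particular, $\gamma_1=2$.

**Theorem 2.** *Fix an integer $r\ge1$. There are deterministic polynomial-time algorithms that compute periodic schedules $\sigma$ with*

*(a) $\max_tC_r(t|\sigma)\le(r!)^{1/r}M_r+O(M_r^{26/27})\le\gamma_r\,\mathrm{opt}_r+O(\mathrm{opt}_r^{26/27})$;*

*(b) $\max_tC_r(t|\sigma)\le(2\gamma_r+2+\varepsilon)\,\mathrm{opt}_r$, for any fixed $\varepsilon>0$.*

For $r=1$, part (a) says that a deterministic schedule achieves at every time, up to a lower-order term, the expected cost of the best memoryless schedule.

*Proof.* Write $\|\cdot\|$ for the $\ell_r$ norm with respect to $p$. Apply Theorem 1 to a distribution $q$ with $M=\|1/Q\|<\infty$. Fix $t$, and let $T$ be the vector of cover times. For real $y\ge0$ we have $k_0+\lfloor y\rfloor\ge y$, so (1) gives
$$p\big(\{e:T_e-k_0>y\}\big)\le\sum_ep_e\exp\big(-(1-\varepsilon)Q_ey\big).$$
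Integrating against $ry^{r-1}\,dy$ yields

$$\|(T-k_0)^+\|\le(r!)^{1/r}M/(1-\varepsilon).\tag{4}$$

For (a), solve the convex program so that $M\le M_r+1$, and take $1/\varepsilon=\lceil2M^{1/27}\rceil$. Both $k_0$ and $\varepsilon M$ are $O(M^{26/27})$, and the running time is polynomial because $M_r\le m$. Now use (4) and Lemma 1.

For (b), take $M\le(1+\varepsilon)M_r$. We compute a second schedule, with cover times $T'$, that minimizes $\max_t\|\min(T'(\cdot,t),k_0)\|$. This truncated cost depends only on the next $k_0$ tests. So we need a cycle minimizing the largest vertex weight in the de Bruijn graph on $\mathcal S^{k_0}$, which has polynomial size for fixed $\varepsilon$. The minimum is at most $\mathrm{opt}_r$.

Alternate between the two schedules. From any time, the resulting cover times are at most
$$2\min(T,T')\le2\min(T',k_0)+2(T-k_0)^+,$$
where $T$ and $T'$ are measured from the current positions in the two schedules. Apply (4) and Lemma 1, and rescale $\varepsilon$. □

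### 3.4 Hardness

The matching lower bound uses Feige's construction [6], as applied to min-sum set cover in [7]. We include the short argument for completeness.

**Theorem 3.** *Fix an integer $r\ge1$, a ratio $\gamma<\gamma_r$, and a constant $B$. Approximating $\mathrm{opt}_r$ within $\gamma$ is NP-hard, even with uniform priorities and $\mathrm{opt}_r\ge B$.*

*Proof.* A Label Cover instance is a biregular bipartite graph $(X,Y)$ with a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ on each edge. A labeling satisfies $xy$ if $\pi_{xy}$ sends the label of $x$ to that of $y$. For every constant $\theta>0$, with constant-size alphabets, it is NP-hard to distinguish fully satisfiable instances from those where at most a $\theta$ fraction of the edges can be satisfied [1, 6, 12].

Fix a constant $d$ and let $k=d|X|$. An element is a tuple $(y,x_1,\dots,x_d,h)$, where each $x_i$ is a neighbor of $y$ and $h:\Sigma_Y\to[d]$. The test $(i,x,\alpha)$ contains it when $x=x_i$ and $h(\pi_{xy}(\alpha))=i$. Each test covers a $1/k$ fraction of the elements, so $\mathrm{opt}_r\ge k/2$.

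A satisfying labeling gives $k$ tests that partition the elements. Cycling through them gives
$$\mathrm{opt}_r^r\le\frac1k\sum_{j=1}^kj^r=(1+O(1/k))\frac{k^r}{r+1}.$$

In the other case, fix constants $c,\eta>0$ and any family of $j\le ck$ tests. For a random $(y,x_1,\dots,x_d)$, call a member $(i,x,\alpha)$ *active* if $x=x_i$. The number $Z$ of active members has mean $jd/k$, so $\Pr[Z>R]\le cd/R$.

The probability that $Z\le R$ and two active members with different indices have the same projection is at most $d^2R^2\theta$. Otherwise some pair of indices $i\ne i'$ accounts for more than $R^2\theta$. Label each $x$ with a random label listed for $(i,x)$. Label each $y$ by projecting a random label listed for $(i',x')$, where $x'$ is a random neighbor. In expectation this satisfies more than a $\theta$ fraction of the edges, a contradiction.

Without such a collision, a random $h$ avoids all active members with probability at least $(1-1/d)^Z$. By convexity, the uncovered fraction is at least
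$$(1-1/d)^{jd/k}-cd/R-d^2R^2\theta\ \ge\ \exp(-j/k)-\eta,$$
on choosing $d$, then $R$, then $1/\theta$ large. Consequently
$$\mathrm{opt}_r^r\ge k^r\int_0^crz^{r-1}\big(\exp(-z)-\eta\big)\,dz .$$
The integral is arbitrarily close to $r!$ for suitable $c$ and $\eta$, and $k\ge d$ is as large as we wish. □

## 4 From One-time to Continuous Testing

We now compare the worst-time optimum with the optimum for a $\delta$ fraction of the starting times.

**Theorem 4.** *For every instance, every $r\in[1,\infty]$ and every $\delta\in(0,1]$,*

$$\mathrm{opt}_r\le O(\log(2/\delta))\cdot\mathrm{opt}_r(\delta).$$

*Moreover, for every $r$ and $\delta$ there is an instance on which the ratio is $\Omega(\log(2/\delta))$. The implied constants are absolute.*

The upper bound follows from a theorem that does not refer to coverage. A *loss* is a function $u$ from words over $\mathcal S$ to $[0,\infty)$ such that $u(w')\le u(w)$ whenever $w$ is a subsequence of $w'$.

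**Theorem 5.** *Let $u_0,\dots,u_J$ be losses. Suppose a periodic sequence $\sigma$ satisfies $\sum_ju_j(\sigma[t;2^j])\le V$ for at least a $\delta$ fraction of the times $t$. Then there are a periodic sequence $\tau$ and a positive integer $L=O(\log(2/\delta))$ such that*

$$\sum_ju_j(\tau[t;L2^j])\le9V\qquad\text{for every }t.$$

*The implied constant is absolute.*

The sequence $\tau$ follows $\sigma$ while a budget for the losses is respected. Where the budget would be exceeded, it restarts from a better part of $\sigma$. It must still execute the displaced tests, because longer windows rely on them. We choose budgets that make restarts rare, and then fit the extra tests into the schedule.

### 4.1 Budgets

Let $N$ be the period of $\sigma$, and let $G$ be the set of times satisfying the hypothesis. We may assume that $\delta$ is exactly the density of $G$.

For $x\in\mathbb Z_N$, the *block* $(x,j)$ is the interval $[x,x+2^j)$, and $j$ is its *level*. Its children are its two halves. Let $d(x,j)$ be the density of $G$ in the block. The *price* of the block is the loss of the two blocks that follow it:
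$$c(x,j)=u_j(\sigma[x+2^j;2^{j+1}]).$$
By monotonicity,

$$c(x,j)\le u_j(\sigma[t;2^j])\quad\text{for every $t$ in the block }(x+2^j,j).\tag{5}$$

Choose $x_J\in\mathbb Z_N$ uniformly and descend through uniformly random children, obtaining blocks $(x_j,j)$ for $j=J,\dots,0$. Equivalently, $x_0$ is uniform and $x_{j+1}=x_j-\beta_j2^j$, where the $\beta_j$ are independent fair bits, independent of $x_0$. Write $\Pr_G$ and $\mathbb E_G$ for conditioning on $x_0\in G$. Then
$$\Pr\nolimits_G[x_j=x]=\frac{d(x,j)}{\delta N}.$$
Put $\bar u_j=\mathbb E_G\,u_j(\sigma[x_0;2^j])$, so that $\sum_j\bar u_j\le V$.

Call $(x,j)$ a *cliff* if $d(x,j)>4d(x+2^j,j)$. Let $Z$ be the number of cliffs on the descent at levels below $J$.

**Lemma 3.** $\mathbb E_GZ\le8\log_2(1/\delta)$.

*Proof.* Write $d_j=d(x_j,j)$. Under $\Pr_G$, given $x_{j+1}$, the descent goes left with probability $\theta=d(x_{j+1},j)/(2d_{j+1})$. The conditional mean of $\log_2(d_j/d_{j+1})$ is thus $1-H(\theta)\ge0$, where $H$ is binary entropy. If the left child is a cliff, then $\theta>4/5$ and $1-H(\theta)>1/4$.

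The bit $\beta_j$ remains fair and independent of $x_j$ under $\Pr_G$. Hence
$$\mathbb E_G\log_2\frac{d_j}{d_{j+1}}\ge\frac14\Pr\nolimits_G[\beta_j=0,\ (x_j,j)\text{ is a cliff}]=\frac18\Pr\nolimits_G[(x_j,j)\text{ is a cliff}].$$
Sum over $j<J$. Since $d_0=1$ under $\Pr_G$, the left side telescopes to
$$\mathbb E_G\log_2(1/d_J)\le\log_2\mathbb E_G(1/d_J)\le\log_2(1/\delta).\qquad\square$$

Given budgets $b_0,\dots,b_{J-1}\ge0$, say that a descent *passes* the range of levels $[i,j)$ if
$$\sum_{l=h}^{j-1}c(x_l,l)\le\sum_{l=h}^{j-1}b_l\qquad\text{for all }h\in[i,j).$$
The range is *hard* if, from every block of level $j$, a uniformly random descent passes it with probability less than $1/8$. Empty ranges are always passed.

**Lemma 4.** *There are budgets with $\sum_jb_j\le8V$, and a set $\Lambda$ of at most $46\log_2(1/\delta)$ levels that meets every hard range.*

*Proof.* Let $\tilde c_j$ be 0 if $(x_j,j)$ is a cliff and $c(x_j,j)$ otherwise. If $(x,j)$ is not a cliff, (5) gives
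$$d(x,j)\,c(x,j)\le4\cdot2^{-j}\sum_{t\in G\cap[x+2^j,\,x+2^{j+1})}u_j(\sigma[t;2^j]).$$
Summing over $x$ and dividing by $\delta N$ shows that $\mathbb E_G\tilde c_j\le4\bar u_j$.

We choose the budgets through Lindley's queue recursion [10]. Set $z_{-1}=0$. For $j=0,\dots,J-1$, let $b_j$ be a median of $z_{j-1}+\tilde c_j$ under $\Pr_G$, and put
$$z_j=(z_{j-1}+\tilde c_j-b_j)^+.$$
Then $\Pr_G[z_j=0]\ge1/2$. Also, $z_{j-1}+\tilde c_j-z_j=\min(z_{j-1}+\tilde c_j,\,b_j)$ has mean at least $b_j/2$. Summing over $j$ gives $\sum_jb_j\le2\sum_j\mathbb E_G\tilde c_j\le8V$.

Take $K$ pairwise disjoint hard ranges, and let $Y$ count those that the descent passes. First reveal the unconditioned descent from the top. When $x_j$ is revealed, the outcome of every range above $[i,j)$ is known, and $[i,j)$ is passed with conditional probability less than $1/8$. Thus $\mathbb E\,9^Y\le2^K$.

On the other hand, $z_{j-1}\ge\sum_{l=h}^{j-1}(\tilde c_l-b_l)$ for every $h<j$. So $[i,j)$ is passed whenever $z_{j-1}=0$ and the descent meets no cliff in that range. Hence $\mathbb E_GY\ge K/2-\mathbb E_GZ$. Jensen's inequality and Lemma 3 give
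$$2^K\ge\delta\,\mathbb E_G9^Y\ge\delta\cdot3^K\cdot9^{-8\log_2(1/\delta)},$$
and therefore $K\le46\log_2(1/\delta)$. For intervals, the minimum size of a piercing set equals the maximum number of pairwise disjoint members. This gives $\Lambda$. □

### 4.2 Restarts

For $0\le j\le J$, let $\lambda(j)$ be the least $i\in[0,j]$ such that $[i,j)$ avoids $\Lambda$. The function $\lambda$ is nondecreasing and takes at most $|\Lambda|+1$ values. The range $[\lambda(j),j)$ is not hard, so we can fix a block $(x_j^*,j)$ from which it is passed with probability at least $1/8$.

Take a complete binary tree with leaves at level 0 and root at level $J$. Identify each node $I$ with its set of leaves, so that $|I|=2^j$ at level $j$. Algorithm 2 labels each node with a block of the same level.

**Algorithm 2** Labeling the tree

1. Make the root a *restart* node with label $(x_J^*,J)$. Process the other nodes from the top down.
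2. The *inherited label* of a node $I$ of level $i$ is the corresponding half of its parent's label. Let $R$, of level $j$, be its nearest proper ancestor that is a restart node.
3. Add the prices of the labels on the path from $R$ to $I$, excluding $R$ and using the inherited label for $I$.
4. If the sum is at most $b_i+\dots+b_{j-1}$, then $I$ keeps its inherited label. Otherwise, $I$ becomes a restart node with label $(x_i^*,i)$.

**Lemma 5.** *Let $a=8(|\Lambda|+1)$. For every node $K$, the restart nodes $R\subseteq K$ satisfy $\sum_R|R|\le a|K|$.*

*Proof.* The sum divided by $|K|$ is the expected number of restart nodes on a uniformly random path from $K$ to a leaf. Call a restart at level $j$ *lucky* if the path has no restart at a level in $[\lambda(j),j)$. By the choice of $x_j^*$, each restart that is reached is lucky with conditional probability at least $1/8$.

After a lucky restart at level $j$, every later restart has a level $j'$ with $\lambda(j')\le j'<\lambda(j)$. So a path has at most $|\Lambda|+1$ lucky restarts, and the expected number of restarts is at most $8(|\Lambda|+1)$. □

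Give each node $I$ of level $j$ a *witness* word $w(I)$ of length at most $2|I|$:

- If $I$ is a restart node, $w(I)$ is a window of $\sigma$ of length $2^j$ minimizing $u_j$. Its loss is at most $\bar u_j$.
- Otherwise, if $I$ has label $(x,j)$, let $w(I)=\sigma[x+2^j;2^{j+1}]$. Its loss is $c(x,j)$.

On a root-to-leaf path $I_J,\dots,I_0$, each maximal run of non-restart nodes stays within the budgets of its levels. Therefore

$$\sum_ju_j(w(I_j))\le\sum_jb_j+\sum_j\bar u_j\le9V.\tag{6}$$

### 4.3 Placing the tests

*Proof of Theorem 5.* Place copies of the labeled tree side by side, and write $I^+$ for the node after $I$ on its level. Give each leaf $C=9+17a$ consecutive time slots. Let $\tau(I)$ denote the word in the slots of $I$.

A node $I$ with label $(x,j)$ is *smooth* if it is not a restart node and $I^+,I^{++}$ have labels $(x+2^j,j)$ and $(x+2^{j+1},j)$. A *request* for a word at a node $I$ asks that the word be a subsequence of $\tau(I)$. We make three kinds of requests:

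1. At each leaf with label $(x,0)$, request $\sigma_x$.
2. At each non-root restart node with inherited label $(x,j)$, request $\sigma[x;2^j]$.
3. For each node $I$ that is not smooth, request $w(I)$ at $I^+$.

We claim that the requests at nodes contained in a node $K$ have total length at most $C|K|$. The first two kinds contribute at most $(1+a)|K|$, by Lemma 5.

For the third kind, consider the nodes $I$ with $I^+\subseteq K$. On each level, at most two of them have $I$ or $I^{++}$ outside $K$. These contribute at most $8|K|$ in total.

Now suppose that $I,I^+,I^{++}\subseteq K$ and $I$ is not smooth. Some restart node $R$ contains some but not all of the three. Otherwise they would inherit consecutive labels from a common nearest restart ancestor, and $I$ would be smooth. Necessarily $R\subseteq K$. On each level up to its own, $R$ partly contains at most four triples of consecutive nodes. So $R$ accounts for length at most $16|R|$, and by Lemma 5 these requests contribute at most $16a|K|$. This proves the claim.

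Serve the requests in order of increasing level, writing each word from left to right into free slots of its node. By the claim, there is always room. Fill unused slots arbitrarily. All copies of the tree have the same requests, so $\tau$ can be taken periodic.

By induction on the level, the first two kinds of requests ensure that $\sigma[x;2^j]$ is a subsequence of $\tau(I)$ whenever $I$ has label $(x,j)$. Consequently $w(I)$ is a subsequence of $\tau(I^+)\tau(I^{++})$ for smooth $I$. The third kind ensures the same for all other $I$.

Let $L=3C=O(\log(2/\delta))$. Given a time $t$, let $I_0,\dots,I_J$ be the nodes whose slots contain it. The window $\tau[t;L2^j]$ contains $\tau(I_j^+)\tau(I_j^{++})$, so its loss is at most $u_j(w(I_j))$. Now apply (6). □

### 4.4 Ratios for $\mathrm{SUM}_e$ and $\mathrm{MAX}_e$

*Proof of Theorem 4.* Suppose $\sigma$ has cost at most $V$ on a set $G$ of times of density at least $\delta$.

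First let $r<\infty$, so that $V\ge1$. Choose $J$ such that all cover times from $G$ are at most $2^J$. For $j<J$, let $u_j(w)$ be $2^{jr}$ times the priority missed by $w$. Let $u_J(w)$ be 0 if $w$ covers all elements, and $19V^r$ otherwise. Since $\sum_{j:2^j<T}2^{jr}\le2T^r$, the total loss at each $t\in G$ is at most $2V^r$.

Theorem 5 gives a schedule $\tau$ whose windows of lengths $L2^j$ have total loss at most $18V^r$ at every time. In particular the last loss vanishes, so each cover time $T'$ of $\tau$ is at most $L2^J$. It follows that
$$(T')^r\le L^r+(2L)^r\sum_{j<J}2^{jr}\,\mathbf 1[T'>L2^j].$$
Averaging over elements gives $C_r(t|\tau)^r\le19(2LV)^r$, so $C_r(t|\tau)\le38LV$.

For $r=\infty$, choose $J$ with $2^J\ge V/\min_ep_e$. Let $u_j(w)$ be 1 if $w$ misses an element with $V/p_e\le2^j$, and 0 otherwise. The total loss is 0 on $G$, so Theorem 5 gives a schedule $\tau$ with total loss 0 at every time. Since $V/p_e\ge1$, this implies $T(e,t|\tau)\le2LV/p_e$.

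For tightness we use singleton instances with power-law priorities, as in [5] for $r=1$ and $r=\infty$. Take $n=\lfloor1/\delta\rfloor$ elements, and let $H_n$ be the harmonic number. The cyclic order $1,\dots,n$ starts with element 1 at a fraction $1/n\ge\delta$ of the times.

For finite $r$, let $p_i=\kappa\,i^{-r-1}$, with $\kappa$ a normalizing factor. Then $\mathrm{opt}_r(\delta)^r\le\kappa H_n$. By Hölder's inequality,
$$M_r^r=\Big(\sum_ip_i^{1/(r+1)}\Big)^{r+1}=\kappa H_n^{r+1}.$$
Lemma 1 and $(r+1)^{1/r}\le2$ give a ratio of at least $H_n/2$.

For $r=\infty$, let $p_i=\kappa/i$, so that $\mathrm{opt}_\infty(\delta)\le\kappa$. A schedule with worst-time cost $V$ invokes test $i$ with frequency at least $p_i/V$. Hence $V\ge\kappa H_n$. In both cases $H_n=\Omega(\log(2/\delta))$. □

## 5 More on the worst starting time

### 5.1 Average and worst-time objectives

Suppose a schedule has time-average cost $V$. By Markov's inequality, its cost is at most $2V$ from at least half of the times. If it is not periodic, repeat a long prefix. Cover times from these good times are uniformly bounded, so at least a third of the times remain good. Theorem 4 now gives the following.

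**Corollary 1.** *For every $r\in[1,\infty]$, the optimal time average of $C_r$ and $\mathrm{opt}_r$ are within an absolute constant factor. In the notation of [4, 5],*
$$\mathrm{opt}_D\text{-}\mathsf M_t\mathsf E_e=\Theta(\mathrm{opt}_D\text{-}\mathsf E_e\mathsf E_t),\qquad \mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t=\Theta(\mathrm{opt}_D\text{-}\mathsf E_t\mathsf M_e).$$

### 5.2 Other detection rules

The upper bound in Theorem 4 uses only that the nonempty words detecting an element are closed under inserting tests. It therefore holds, as does Corollary 1, when detection requires several distinct tests, or tests in a prescribed order. It also holds when the goal is to localize a fault by separating the element from all others.

### 5.3 Ages

Reversing a periodic schedule exchanges the time until an element is next covered with the time since it was last covered. Our results thus apply to minimizing the peak, over time, of the total weighted age of information, when an explicitly listed family of subsets of sources can be updated reliably.

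For this objective, as for $\mathsf M_t\mathsf E_e$, Theorems 2 and 3 identify the asymptotic approximation threshold as 2, assuming P ≠ NP. We have not determined the best ratio over all instances, including those with bounded optimum. It lies between 2 and 6.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.
2. A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber. Minimizing service and operation costs of periodic scheduling. *Math. Oper. Res.*, 27(3):518–544, 2002.
3. S. Cicerone, G. Di Stefano, L. Gąsieniec, T. Jurdziński, A. Navarra, T. Radzik, and G. Stachowiak. Fair hitting sequence problem: Scheduling activities with varied frequency requirements. In *CIAC*, 2019.
4. E. Cohen, A. Hassidim, H. Kaplan, Y. Mansour, D. Raz, and Y. Tzur. Probe scheduling for efficient detection of silent failures. arXiv:1302.0792, 2013.
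5. E. Cohen, H. Kaplan, and Y. Mansour. Scheduling subset tests: One-time, continuous, and how they relate. In *APPROX*, 2013.
6. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.
7. U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.
8. I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. arXiv:1801.01803, 2018.
9. M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *NIPS*, 2011.
10. D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48(2):277–289, 1952.
11. M. Mendoza-Cadena, A. Merino, M. A. Nielsen, and K. Schewior. Combinatorial perpetual scheduling: Existence and computation of low-height schedules. arXiv:2602.11826, 2026.
12. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.
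13. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
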